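# Convex Load-Balancing Partitions of Minimum Cost Are Hard to Find

Claude

*Autonomous unpublished manuscript*

**Abstract**

A square containing $m$ facilities is to be divided into $m$ convex regions of equal area, one per facility, so as to minimize the average distance from a point to the facility serving it. We prove that this problem is strongly NP-hard, and that for every fixed $\gamma>0$ it is NP-hard to approximate within a factor of $1+m^{-\gamma}$. The same holds when distance is replaced by its $q$-th power, for every fixed rational $q\ge1$ except $q=2$, where the convexity requirement is known to cost nothing.

## 1 Introduction

Suppose that $m$ facilities share the work in a square $R$ with uniform demand. Each facility is to receive a convex district of area $area(R)/m$, and the clients should travel as little as possible on average.

Carmi and Katz [5] approximated the best such division within a factor of $8+\frac32\sqrt{2\pi}$, by cutting $R$ into $m=l^2$ squares and matching the squares to the facilities. The factor was lowered to $8+\sqrt{2\pi}$ by Aronov, Carmi and Katz [1], and to about $9.03$ by Dumitrescu, Jiang and Tóth [6]. To our knowledge no hardness result was known. One might even hope for an essentially exact algorithm, since without convexity the optimum is an additively weighted Voronoi diagram [1], whose weights can be found by convex optimization [7].

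We show that no such algorithm exists unless P = NP. The convex problem is strongly NP-hard and has no fully polynomial-time approximation scheme (Theorem 1). In fact, even the factor $1+m^{-\gamma}$ is NP-hard to achieve, for any fixed $\gamma>0$ (Theorem 2). Both results hold in the setting of [5], where $R$ is a square and $m=l^2$. They extend to the $q$-th power of the distance for every fixed rational $q\geq 1$, $q\neq2$.

In our instances the facilities lie very near the centers of a grid of thin rectangles. A cheap division is then a slight deformation of the grid, and its cost is nearly a quadratic function of the deformation. Convexity forces a choice at each grid vertex, since the four regions there can come apart along one diagonal or the other. We place the facilities so that these choices encode a Boolean formula.

## 2 The Reduction

Fix a rational $q\ge1$, $q\ne2$; the problem of [5] is the case $q=1$. A *division* of $R$ consists of closed convex regions $R_1,\dots,R_m$ of equal area, with disjoint interiors and union $R$. Its cost $\mu$ is the sum, over the facilities $p_i$, of the average of $|x-p_i|^q$ over $x\in R_i$. Let $\mu(\mathsf{opt})$ be the infimum of the costs of all divisions. We reduce from an auxiliary problem, which we call SWITCHES.

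### 2.1 SWITCHES is NP-hard

An instance consists of finitely many points of $\mathbb Z^2$. Those with even coordinate sum are *switches*, and those with odd coordinate sum are *tests*. Each test $v$ has two thresholds $i_v,j_v\in\{-\frac12,\frac12,\frac32,\frac52\}$. A *setting* gives each switch the value 0 or 1. For a test $v$, let $I_v$ be the number of switches of value 1 among $v\pm(0,1)$, and let $J_v$ be the number of switches of value 0 among $v\pm(1,0)$. The setting is *valid* if
$$(I_v-i_v)(J_v-j_v)<0\quad\text{for every test } v .$$
The question is whether a valid setting exists.

The condition at $v$ says that $I_v>i_v$ if and only if $J_v<j_v$. Rotate the picture by $45^\circ$ and rescale, so that switches occupy vertices of the integer grid and tests occupy its faces. By the choice of its thresholds, a test can impose any equation whose two sides refer to the two diagonals of its face, each side being a constant, or the AND or the OR of the switches on that diagonal.

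De Berg and Khosravi [4] proved that 3-SAT is NP-complete for formulas given with the following crossing-free drawing. The variables are disjoint segments of the $x$-axis. A clause is a horizontal segment joined to its variables by vertical legs. Clauses above the axis have only positive literals, and clauses below it only negative ones. Repeating literals if necessary, we assume that each clause has three legs. We also assume that the legs have distinct $x$-coordinates and end in the interiors of the variable segments, and that all coordinates are polynomially bounded multiples of 10.

A *wire* is a grid path with a switch at each vertex. In the layout below, each edge of a wire borders a face that contains no third switch, and we put an equality test in such a face. Thus all switches of a wire have the same value. Every variable segment becomes a wire. For a positive clause at height $y$ with legs at $x_1<x_2<x_3$ we use three more wires:

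- from $(x_1,1)$ up to $(x_1,y)$, and then right to $(x_2-1,y)$;
- from $(x_2,1)$ up to $(x_2,y-1)$;
- from $(x_3,1)$ up to $(x_3,y+1)$, and then left to $(x_2+1,y+1)$.

Let $L_1,L_2,L_3$ be their values. If $L$ is the value of the variable under the $i$-th leg, we impose $L=L\vee L_i$ and $L=L\wedge L_i$ in the two faces containing both $(x_i,0)$ and $(x_i,1)$. Together these say that $L_i=L$. Finally we put a switch at $(x_2,y)$, with value $L_0$, say. We impose $L_0=L_1\vee L_2$ in the face to its lower left, and $L_0\vee L_3=1$ in the face to its upper right.

A negative clause is the mirror image of this, with $L_0=L_1\wedge L_2$ and $L_0\wedge L_3=0$. Valid settings now correspond to satisfying assignments. Hence SWITCHES is NP-hard, even with polynomially bounded coordinates.

### 2.2 Deformations of a grid

Take such an instance, in its unrotated coordinates, with $N\ge1$ switches. Choose a sufficiently large $n$, polynomial in its size, and translate the instance into the *window* $[n^9,n^9+n)\times[n,2n)$. Then $N\le n^2$, and no two switches are adjacent. Put
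$$\delta=n^{-12},\qquad \varepsilon=n^{-C},$$
where $C$ is a large integer constant.

We write $O^*(u)$ for a quantity of absolute value at most $n^{O(1)}u$, and $\Omega^*(u)$ for one that is at least $n^{-O(1)}u$. The hidden exponents depend only on $q$. We can therefore choose $C$ last, so that in each of the finitely many comparisons below, $O^*(\varepsilon^a)$ is negligible against $\Omega^*(\varepsilon^b)$ when $a>b$.

**The grid.** Let $k\ge1$ be an integer, and let $R$ be a square of side $3nk$. We stretch $R$ horizontally by the factor $1/\delta$, which preserves convexity, equality of areas, and averages. It now consists of $k^2$ translates of the *tile* $Q=[0,3n^{13}]\times[0,3n]$, and hence of $m=(3n^7k)^2$ unit *cells*. We identify cells with their centers and grid edges with their midpoints. After multiplying all costs by a constant, the cost of serving $x$ from $p$ is $f(x-p)$, where
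$$f(x)=\frac{2^{q-1}}{q}\|x\|^q,\qquad \|(x_1,x_2)\|^2=\delta^2x_1^2+x_2^2 .$$
Unless $\|\cdot\|$ is written, distances are Euclidean distances in the stretched picture.

Each cell $c$ of $Q$ receives a facility $p_c=c+\varepsilon(\xi_c,\eta_c)$ and, for the analysis only, a weight $w_c$. The numbers $\xi_c,\eta_c,w_c$ are chosen in Section 2.3; they are $O^*(1)$ and do not depend on $\varepsilon$. The other tiles receive facilities and weights by repeated reflection in the sides of the tiles. Put
$$\varphi_c(x)=f(x-p_c)-2\varepsilon w_c,\qquad \varphi=\min_c\varphi_c .$$
Folding a facility into $Q$ does not increase its distance $\|\cdot\|$ from any point of $Q$. So on $Q$ the minimum is attained by a facility of $Q$.

Given a division, define the *excess* of a point $x\in R_c$ to be $\varphi_c(x)-\varphi(x)\ge0$. Since every region has area 1,
$$\mu=k^2\Big(\int_Q\varphi+2\varepsilon\sum_{c\in Q}w_c\Big)+\int_R \text{excess}. \tag{1}$$

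**Which facilities compete.** Suppose that $c'\neq c$, $\|x-c\|\le2$ and $\|x-c'\|^2-\|x-c\|^2\ge d$, where $0\le d\le1$. Then
$$\varphi_{c'}(x)-\varphi_c(x)\ge\Omega^*(d)-O^*(\varepsilon).$$
This is clear if $\|x-c'\|>3$. Otherwise, since $\|x-c'\|\ge\delta/2$, we have $\|x-c'\|^q-\|x-c\|^q\ge(\delta/2)^{q-1}d/5$, and the displacements and weights contribute $O^*(\varepsilon)$.

Near an edge $e$ we write a point as $e+(s,t)$ if $e$ is vertical, and as $e+(t,s)$ if $e$ is horizontal. The *strip* of $e$ is the set where $|s|\le\varepsilon^{1/3}$ and $|t|\le\frac12-\varepsilon^{1/4}$. The strips are pairwise disjoint. The inequality above, with $d=2\delta^2\tau$, $d=2\delta^2\varepsilon^{1/4}-2\varepsilon^{1/3}$ and $d=\delta^2$ respectively, gives three facts.

**(F1)** If $x$ lies in cell $c$ at distance at least $\tau$ from its boundary, then $\varphi_{c'}(x)-\varphi_c(x)\ge\Omega^*(\tau)-O^*(\varepsilon)$ for all $c'\ne c$.

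**(F2)** In the strip of $e$, we have $\varphi_{c'}>\varphi_c$ whenever $c$ is incident to $e$ and $c'$ is not.

**(F3)** Within distance $\frac14$ of a vertex $v$, we have $\varphi_{c'}-\varphi=\Omega^*(1)$ whenever $c'$ is not incident to $v$.

**The cost along an edge.** Define
$$D_1u(x)=u(x+(\tfrac12,0))-u(x-(\tfrac12,0)),\qquad M_1u(x)=\tfrac12\big(u(x+(\tfrac12,0))+u(x-(\tfrac12,0))\big),$$
and define $D_2,M_2$ in the same way with $(0,\frac12)$. These four operators commute.

Call an edge or vertex of $Q$ *interior* if it is not contained in the boundary of $Q$. Let $e$ be an interior edge, with cell $c$ on the side $s<0$ and cell $c'$ on the other side. For $|t|\le\frac12$ and $|s|\le\varepsilon^{1/3}$, Taylor expansion gives
$$\varphi_c-\varphi_{c'}=2\omega_e(t)\,\big(s-\varepsilon g_e(t)\big)+O^*(s^2+\varepsilon^2), \tag{2}$$
where
$$\begin{aligned}
e\text{ vertical:}\quad&\omega_e=\delta^2(\delta^2+4t^2)^{q/2-1},& g_e&=M_1\xi-t\,\delta^{-2}D_1\eta-D_1w/\omega_e,\\
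e\text{ horizontal:}\quad&\omega_e=(1+4\delta^2t^2)^{q/2-1},& g_e&=M_2\eta-t\,\delta^{2}D_2\xi-D_2w/\omega_e.
\end{aligned}$$
For example, if $e$ is vertical, then $\|x-p_c\|^2$ and $\|x-p_{c'}\|^2$ are both near $\delta^2/4+t^2$. To first order their difference is $2\delta^2(s-\varepsilon M_1\xi)+2\varepsilon tD_1\eta$, and the derivative of $f$ with respect to $\|x\|^2$ is $(4\|x\|^2)^{q/2-1}$. Note that $\omega_e$, $1/\omega_e$ and $g_e$ are all $O^*(1)$.

Integrals in $t$ are over $[-\frac12,\frac12]$ unless stated otherwise. Put $A_e=\int\omega_e$ and $B_e=\int t^2\omega_e$, and denote their values on vertical and horizontal edges by $A_V,B_V$ and $A_H,B_H$. Then
$$A_H=1+O(\delta^2),\quad B_H=\tfrac1{12}+O(\delta^2),\quad B_V=\Theta(\delta^2),\quad 4B_V\le A_V=O(\delta).$$
As $n$ grows, $A_V/\delta^2$ tends to $\int_0^1u^{q-2}du$, which is infinite for $q=1$. Hence
$$\kappa:=\delta^2A_H/A_V\longrightarrow q-1 .$$
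So $\kappa$ is bounded, and bounded away from 1. This is our only use of $q\ne2$.

**Deformations.** A *deformation* $z$ assigns to each interior edge a function $h_e(t)=\alpha_e+\beta_et$; on boundary edges $h_e=0$. It replaces $e$ by the line $s=\varepsilon h_e(t)$. If the entries of $z$ are $O^*(1)$, the four lines around a cell $c$ bound a quadrilateral $\Pi_c$, and
$$area(\Pi_c)=1+\varepsilon\operatorname{div}z(c)+O^*(\varepsilon^2),\qquad \operatorname{div}z=D_1\alpha+D_2\alpha. \tag{3}$$

Denote the four edges at an interior vertex $v$ by arrows. Put $x_\uparrow=h_\uparrow(-\frac12)$, $x_\downarrow=h_\downarrow(\frac12)$, $y_\rightarrow=h_\rightarrow(-\frac12)$, $y_\leftarrow=h_\leftarrow(\frac12)$, and
$$a_v(z)=x_\uparrow-x_\downarrow=(D_2\alpha-M_2\beta)(v),\qquad b_v(z)=y_\rightarrow-y_\leftarrow=(D_1\alpha-M_1\beta)(v).$$
Move $v$ to the origin and magnify by $1/\varepsilon$. Within distance $O^*(1)$ of the origin, and up to moving their sides by $O^*(\varepsilon)$, the four quadrilaterals at $v$ become the quadrants
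$$\{x\ge x_\uparrow,\,y\ge y_\rightarrow\},\quad\{x\le x_\uparrow,\,y\ge y_\leftarrow\},\quad\{x\le x_\downarrow,\,y\le y_\leftarrow\},\quad\{x\ge x_\downarrow,\,y\le y_\rightarrow\}. \tag{4}$$
If $a_vb_v<0$, the quadrants leave an $|a_v|\times|b_v|$ rectangle uncovered. If $a_vb_v>0$, they cover the plane, and the only overlap is such a rectangle, shared by two opposite quadrants.

Let $z^*$ be the deformation that minimizes $\sum_e\int\omega_e(h_e-g_e)^2$, summed over the interior edges, and let $K=O^*(1)$ be the minimum. Since $\omega_e$ is even,
$$\begin{aligned}
e\text{ vertical:}\quad&\alpha^*=M_1\xi-D_1w/A_V,&\beta^*&=-\delta^{-2}D_1\eta,\\
e\text{ horizontal:}\quad&\alpha^*=M_2\eta-D_2w/A_H,&\beta^*&=-\delta^{2}D_2\xi.
\end{aligned} \tag{5}$$
For the functions $h_e$ of a deformation $z^*+z$, where $z=(\alpha,\beta)$, orthogonality gives
$$\sum_e\int\omega_e(h_e-g_e)^2=K+\sum_e(A_e\alpha_e^2+B_e\beta_e^2)=K+(1+O(\delta^2))\,|z|^2. \tag{6}$$
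Here we use the Euclidean norm
$$|z|^2=\sum_{e\text{ vertical}}(A_V\alpha_e^2+B_V\beta_e^2)+\sum_{e\text{ horizontal}}\big(\alpha_e^2+\tfrac1{12}\beta_e^2\big),$$
whose inner product we denote by $\langle\cdot,\cdot\rangle$.

### 2.3 Placing the facilities

Put $\lambda=\sqrt{2B_V}=\Theta(\delta)$. For an interior vertex $v$ we define two deformations of norm 1, by listing their nonzero entries:
$$u_v^1:\ \ \beta_\uparrow=\beta_\downarrow=-\frac1\lambda;\qquad\quad u_v^0:\ \ \alpha_\leftarrow=\frac1{\sqrt8},\quad\alpha_\rightarrow=-\frac1{\sqrt8},\quad\beta_\leftarrow=\beta_\rightarrow=\frac6{\sqrt8}.$$
Let $X_v(z)=\langle z,u_v^1\rangle$ and $Y_v(z)=\langle z,u_v^0\rangle$. Then
$$\lambda a_v(z)=X_v(z)+\lambda(\alpha_\uparrow-\alpha_\downarrow),\qquad b_v(z)=-\sqrt8\,Y_v(z).$$
The inner product $\langle u_v^1,u_{v'}^1\rangle$ is $\frac12$ when $v,v'$ are vertical neighbors. The inner product $\langle u_v^0,u_{v'}^0\rangle$ is $(-1+3)/8=\frac14$ when they are horizontal neighbors. All other pairs of distinct vectors in this family are orthogonal.

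We represent a setting by the deformation $z^\circ$ that is the sum of $u_v^1$ over the switches of value 1 and $u_v^0$ over the switches of value 0. No two switches are adjacent, so $|z^\circ|^2=N$, and
$$\big(X_v(z^\circ),Y_v(z^\circ)\big)=\begin{cases}(1,0)&\text{at a switch of value 1,}\\(0,1)&\text{at a switch of value 0,}\\(I_v/2,\ J_v/4)&\text{at a test.}\end{cases} \tag{7}$$

Define $(\bar X_v,\bar Y_v)$ to be $(1,1)$ at a switch and $(i_v/2,\,j_v/4)$ at a test. We shall choose $\xi,\eta,w$ so that $\operatorname{div}z^*=0$ and so that, at every switch and test and for every $z=(\alpha,\beta)$,
$$\lambda a_v(z^*+z)=X_v(z)-\bar X_v+\lambda(\alpha_\uparrow-\alpha_\downarrow),\qquad \frac{b_v(z^*+z)}{\sqrt8}=\bar Y_v-Y_v(z)+O(\delta). \tag{8}$$
At every other interior vertex we shall have
$$a_v(z^*)\ge\delta^{-3},\qquad b_v(z^*)\ge\delta^{-1}. \tag{9}$$

Let $F$ be a function on the vertices of $Q$, and let $G$ be a function on the cell centers of the plane that vanishes at distance more than 3 from the window. Set
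$$w=M_1M_2F,\qquad \xi=\frac{D_1M_2F}{A_V}+M_2D_2G,\qquad \eta=\frac{M_1D_2F}{A_H}-M_1D_1G .$$
By (5), $\alpha^*$ equals $D_2M_1M_2G$ on vertical edges and $-D_1M_1M_2G$ on horizontal edges. Both expressions vanish on the boundary of $Q$, so $\operatorname{div}z^*=0$ in every cell. Substituting (5) into the definitions of $a_v$ and $b_v$ gives
$$\delta^2a_v(z^*)=U(v)+W(v),\qquad b_v(z^*)=U(v)+\kappa W(v),$$
where
$$U=M_1M_2(\delta^2D_2^2-D_1^2)G,\qquad W=M_1M_2D_1D_2F/A_H .$$

On a box of side at most $L$, an equation $D_iu=u'$ or $M_iu=u'$ can be solved one grid line at a time, starting from the value 0. The solution is defined on a box longer by one, and $\max|u|=O(L)\max|u'|$. Four such steps give a function $G=O(n^4)$, with the required support, for which
$$-M_1M_2D_1^2G=\frac{\sqrt8\,\bar Y_v}{1-\kappa}$$
at all switches and tests. At these vertices $U(v)=\sqrt8\,\bar Y_v/(1-\kappa)+O(\delta)$.

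Four more steps give an $F$ for which $W$ takes any prescribed values at the interior vertices. At switches and tests we prescribe $W=-U-\delta^2\bar X_v/\lambda$. Then
$$\lambda a_v(z^*)=-\bar X_v,\qquad b_v(z^*)=(1-\kappa)U(v)+O(\delta)=\sqrt8\,\bar Y_v+O(\delta),$$
which gives (8). At the other vertices we prescribe $W=(\delta^{-1}+|U|)(1+1/\kappa)$, which gives (9). Since $1/\kappa=O(1/\delta)$, all these numbers are $O^*(1)$, as promised.

This completes the construction. Put
$$T=k^2\Big(\int_Q\varphi+2\varepsilon\sum_{c\in Q}w_c+\varepsilon^2(K+N)\Big).$$

### 2.4 A valid setting yields a cheap division

Given a valid setting, we construct a division of cost at most $T+0.004\,k^2\varepsilon^2$. It is enough to divide $Q$ and reflect the result.

**The deformation.** Let $r$ be the deformation with $\alpha_\uparrow=1/\sqrt8$ and $\alpha_\downarrow=-1/\sqrt8$ at each switch of value 0, and no other nonzero entries. Inspecting the four cells around such a switch shows that $\operatorname{div}(z^\circ+r)=0$. Also, $r$ is orthogonal to every $u_v^0$ and $u_v^1$, and $|r|^2=O(N\delta)$. Put $\theta=1/(1000N)$ and $z=(1+\theta)(z^\circ+r)$. Then
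$$\operatorname{div}(z^*+z)=0,\qquad |z|^2\le N+0.003 .$$

By (7) and (8), the pair $(\lambda a_v,\ b_v/\sqrt8)$ of $z^*+z$ is, up to $O(\delta)$, equal to $(\theta,1)$ at a switch of value 1 and to $(-1,-\theta)$ at a switch of value 0. At a test its entries are within $\theta+O(\delta)$ of $(I_v-i_v)/2$ and $(j_v-J_v)/4$. These have absolute value at least $\frac18$, and they have the same sign because the setting is valid. At the remaining vertices both entries are large and positive by (9), since $a_v(z)=O(1/\delta)$ and $b_v(z)=O(1)$. Thus at every interior vertex, $a_v(z^*+z)$ and $b_v(z^*+z)$ have the same sign and absolute value $\Omega^*(1)$.

**The regions.** Within distance $\varepsilon^{1/4}$ of an interior vertex, the two nearly vertical lines are $\Omega^*(\varepsilon)$ apart, while each drifts sideways by only $O^*(\varepsilon^{5/4})$. The same is true of the two nearly horizontal lines. So the quadrilaterals $\Pi_c$ of $z^*+z$ meet there in the pattern (4). They therefore cover $Q$, and they overlap only in one small quadrilateral at each interior vertex.

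Split each overlap along the diagonal that cuts one corner off each of the two quadrilaterals containing it. Cutting off corners preserves convexity. We obtain a partition of $Q$ into convex polygons, each with its boundary within $O^*(\varepsilon)$ of the boundary of its cell. By (3), their areas are $1+O^*(\varepsilon^2)$.

To make the areas exact, we add to the $\alpha$-entries a correction $\alpha'$ with $\max|\alpha'_e|\le\varepsilon^{1/2}$. The construction still applies, and polygon $c$ has area
$$1+\varepsilon\operatorname{div}\alpha'(c)+\mathrm{err}_c(\alpha').$$
The errors are $O^*(\varepsilon^2)$, are continuous in $\alpha'$, and sum to zero. Routing flow along a spanning tree of the cells gives a linear right inverse $\Gamma$ of $\operatorname{div}$ on zero-sum vectors, with norm $O^*(1)$. The map $\alpha'\mapsto-\Gamma(\mathrm{err}(\alpha'))/\varepsilon$ takes the cube of allowed corrections into itself, so by Brouwer's theorem it has a fixed point. At this point all areas equal 1.

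**The cost.** Each polygon lies within $O^*(\varepsilon)$ of its cell, so the excess is $O^*(\varepsilon)$ everywhere. By (F1) it vanishes except within distance $O^*(\varepsilon)$ of the grid lines. The part of this neighborhood outside the strips has area $O^*(\varepsilon^{5/4})$, and contributes $O^*(\varepsilon^{9/4})$.

In the strip of a boundary edge the excess vanishes, by (F2) and because $\varphi$ is attained by a facility of $Q$. In the strip of an interior edge, (F2) shows that the excess is the positive part of $\varphi_c-\varphi_{c'}$ for $s<\varepsilon h_e(t)$, and of $\varphi_{c'}-\varphi_c$ for $s>\varepsilon h_e(t)$. By (2), its integral over $s$ is $\varepsilon^2\omega_e(h_e-g_e)^2+O^*(\varepsilon^3)$.

By (6), the total excess in $Q$ is thus at most $\varepsilon^2(K+N+0.003+o(1))$. Now (1) gives
$$\mu(\mathsf{opt})\le T+0.004\,k^2\varepsilon^2. \tag{10}$$
Observe that each region of this division contains its facility.

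### 2.5 A cheap division yields a valid setting

Now consider an arbitrary division with
$$\mu\le T+0.01\,k^2\varepsilon^2. \tag{11}$$
By (1), some tile has total excess at most $\varepsilon^2(K+N+0.01)=O^*(\varepsilon^2)$. After reflecting and translating the coordinates we may call this tile $Q$. Regions of facilities in other tiles are allowed to enter $Q$.

**The division defines a deformation.** Let $\tau=\varepsilon^{1/2}$, and let $c$ be a cell of $Q$. Remove a margin of width $\tau$ from the cell, and consider the four $\tau\times\tau$ squares in the corners of what remains. Each of them meets $R_c$, since otherwise, by (F1), it would carry excess $\Omega^*(\varepsilon^{3/2})$. By convexity, $R_c$ contains the whole cell except for a margin of width $2\tau$.

Let $e$ be an interior edge, with cells $c,c'$ as in (2). Some line separates $R_c$ from $R_{c'}$. By the previous paragraph it has the form $s=\varepsilon h_e(t)$, where $h_e$ is affine and $|\varepsilon h_e(t)|\le3\tau$ for $|t|\le\frac12$, and $R_c$ lies on the side $s\le\varepsilon h_e(t)$.

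Take a point of the strip with $\varepsilon h_e(t)<s<\varepsilon g_e(t)$. It is not in $R_c$, so by (F2) its excess is at least $\varphi_{c'}-\varphi_c$. Symmetrically, a point with $\varepsilon g_e(t)<s<\varepsilon h_e(t)$ has excess at least $\varphi_c-\varphi_{c'}$. In both cases $s^2\le O(\tau)|s-\varepsilon g_e|+O^*(\varepsilon^2)$, so by (2) the excess is at least
$$(1-O^*(\tau))\,2\omega_e\,|s-\varepsilon g_e|-O^*(\varepsilon^2).$$
We integrate over these intervals, which have length $O(\tau)$, and sum over the strips. This gives
$$\sum_e\int_{|t|\le1/2-\varepsilon^{1/4}}\omega_e(h_e-g_e)^2\le K+N+0.01+O^*(\tau).$$
Since $h_e$ is affine and $\omega_e=\Omega^*(1)$, the coefficients of $h_e$ are $O^*(1)$. Extending the integrals to $[-\frac12,\frac12]$ therefore adds only $O^*(\varepsilon^{1/4})$. Write the deformation $(h_e)$ as $z^*+z$, with $z=(\alpha,\beta)$. By (6),
$$|z|^2\le N+0.01+o(1). \tag{12}$$

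**Holes at vertices are negligible.** We claim that at every interior vertex $v$,
$$a_v(z^*+z)\,b_v(z^*+z)\ge-O^*(\varepsilon). \tag{13}$$
Suppose that the product is negative. Call a region *foreign* if its cell is not incident to $v$. Each of the four other regions is confined by its two separating lines at $v$. So by (4), foreign regions cover area at least $\varepsilon^2|a_vb_v|-O^*(\varepsilon^3)$ within some distance $\rho=O^*(\varepsilon)$ of $v$.

Let $S\ne\emptyset$ be the part of one foreign region within distance $\rho$ of $v$. The region is convex and has area 1, so it contains a point $y$ at distance exactly $\frac14$ from $v$. Consider the sets $(1-t)S+ty$ for those $t=0,9\rho,18\rho,\dots$ that are at most $\frac12$. They lie in the region and within distance $\frac14$ of $v$. They are disjoint, since they lie in discs of radius $\rho$ whose centers are at least $9\rho/4$ apart. There are at least $1/(18\rho)$ of them, each of area at least $area(S)/4$. So the region has area at least $area(S)/(72\rho)$ within distance $\frac14$ of $v$.

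By (F3), however, the total foreign area within distance $\frac14$ of $v$ is $O^*(\varepsilon^2)$. Hence the total foreign area within distance $\rho$ is $O^*(\varepsilon^3)$, and (13) follows.

**Vertical edges hardly shift.** We next bound the term $\lambda(\alpha_\uparrow-\alpha_\downarrow)$ in (8). If all four edges of a cell $c$ are interior, then $R_c\subseteq\Pi_c$. Since $area(R_c)=1$ and $\operatorname{div}z^*=0$, equation (3) gives $\operatorname{div}z(c)\ge-O^*(\varepsilon)$. By (12), $|z|^2\le4n^2$, so $|\alpha_e|\le2n$ on horizontal edges. Therefore $\alpha$ drops by at most $5n$ from the left edge of $c$ to its right edge.

Let $e$ be a vertical edge with an endpoint in the window. Consider the next $n^8$ vertical edges in its row, to the right if $\alpha_e>0$ and to the left otherwise. All the cells passed have four interior edges, so each of these edges has $|\alpha|\ge|\alpha_e|-5n^9$. Since $A_V\ge2\lambda^2$, either $|\alpha_e|\le5n^9$ or
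$$2\lambda^2n^8(|\alpha_e|-5n^9)^2\le4n^2 .$$
In both cases $\lambda|\alpha_e|=O(n^{-3})$. Combining this with (8) and (13), we find that at every switch and test
$$\big(X_v(z)-\bar X_v+O(n^{-3})\big)\big(Y_v(z)-\bar Y_v+O(n^{-3})\big)\le n^{-6}. \tag{14}$$

**Reading off the setting.** At a switch, (14) implies that $\max(X_v(z),Y_v(z))\ge1-O(n^{-3})$. Give the switch the value 1 if $X_v(z)\geq Y_v(z)$, and 0 otherwise. Let $z^\circ$ represent this setting. Since $N\le n^2$, we have $\langle z,z^\circ\rangle\ge N-O(1/n)$, and so by (12)
$$|z-z^\circ|^2=|z|^2-2\langle z,z^\circ\rangle+N\le0.01+o(1)<\tfrac1{81}.$$
Thus $X_v(z)$ and $Y_v(z)$ are within $\frac19$ of $X_v(z^\circ)$ and $Y_v(z^\circ)$ at every $v$.

Suppose that the setting fails a test $v$. By (7), the numbers $X_v(z^\circ)-\bar X_v$ and $Y_v(z^\circ)-\bar Y_v$ then have the same sign and absolute value at least $\frac18$. The left side of (14) is at least $(\frac18-\frac19-o(1))^2$, a contradiction. Hence the setting is valid.

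### 2.6 Rounding, and the size of the gap

It remains to compute the instance. The integrals in the construction have integrands with Lipschitz constant $O^*(1)$, and every other step magnifies errors by a factor $O^*(1)$. Using Riemann sums, we can therefore compute in time polynomial in $n$ the number $T/k^2$ to within $\varepsilon^3$, and the coordinates of the facilities as multiples of $\varepsilon^3$ with error $O(\varepsilon^3)$.

Moving $p$ by $O(\varepsilon^3)$ changes $f(x-p)$ by $O(\varepsilon^3)(1+f(x-p))$. The grid itself shows that $\mu(\mathsf{opt})=O(m)$, so rounding changes $\mu(\mathsf{opt})$ by only $k^2\,O^*(\varepsilon^3)$. After undoing the stretch and scaling by $1/(\delta\varepsilon^3)$, all coordinates are integers bounded by a polynomial in $m$.

The bounds (10) and (11) differ by $0.006\,k^2\varepsilon^2$, while $T=\Theta(m)=\Theta(k^2n^{14})$. So there is a constant $C'$, independent of $k$, such that approximating $\mu(\mathsf{opt})$ within a factor of $1+n^{-C'}$ decides the SWITCHES instance. Taking $k=1$ we obtain our first result.

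**Theorem 1** *Fix a rational $q\ge1$, $q\ne2$. Finding the minimum cost of a division of a square into convex regions of equal area, one for each of $m$ given facilities, is strongly NP-hard, even when $m$ is a perfect square. The problem has no fully polynomial-time approximation scheme unless P = NP.*

The gap does not shrink when more tiles are added, and this gives a stronger bound in terms of $m$.

**Theorem 2** *Fix a rational $q\ge1$, $q\ne2$, and $\gamma>0$. It is NP-hard to approximate the minimum cost of such a division within a factor of $1+m^{-\gamma}$. This holds even when $m$ is a perfect square, the facilities are distinct interior points of the square, and all coordinates are integers bounded by a polynomial in $m$. It also holds if each region is required to contain its facility.*

**Proof.** Take $k=n^{\lceil C'/\gamma\rceil}$. The instance has polynomial size, and $m^{-\gamma}<k^{-\gamma}\le n^{-C'}$. For the last assertion, the regions built in Section 2.4 contain their facilities, also after rounding, while Section 2.5 applies to all divisions. □

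## 3 Concluding Remarks

**Remark 1** For $q=2$, Aurenhammer, Hoffmann and Aronov [2] showed that the best partition with prescribed areas is a power diagram. Its regions are convex, so the convexity requirement has no effect. In our construction, $q=2$ gives $\kappa=1$ and $b_v(z^*)=\delta^2a_v(z^*)$. The preferred deformation $z^*$ then never opens a hole, and no switch can be built.

**Remark 2** NP-hardness is known for cutting a square into rectangles of prescribed areas and least total perimeter [3], and for dividing weighted points evenly among a grid of quadrilaterals [8]. There the instance is encoded in the areas or in the demand. Here the areas are equal and the demand is uniform, so only the positions of the facilities are available. The weights in (1) are the usual dual variables of optimal transport, as in [1, 2, 7].

**Remark 3** Our gap tends to zero with $m$, so Theorem 2 does not exclude a polynomial-time algorithm for each fixed factor greater than 1. Also, the regions in our instances are long and thin. We do not know whether the problem stays hard when the optimal regions are fat.
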